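\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\Ker}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Rank Law for Far-Field Compression\\ on Data of Low Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the compression of far-field interactions between points of $\R^d$ that lie on $k$-dimensional surfaces, with $k\ll d$. Algebraic treecodes are built on the expectation that the cost of this compression depends on $k$ and not on $d$. We determine how it depends on both.

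Let the surfaces have $s$ bounded derivatives, with $k$ and $s$ fixed. Let $\eps=e^{-L}$ be the entrywise tolerance, and suppose $\eps\to0$ with $\sqrt L\ll d\le\eps^{-o(1)}$. We give a deterministic, kernel-independent rule that samples at most
\[
\exp\Big((1+o(1))\sqrt{(k/s)\,L\,\log(d/\sqrt L)}\Big)
\]
targets and builds from them an interpolative decomposition whose rank obeys the same bound. It applies to analytic kernels and needs no incoherence assumption. The bound is sharp, including the constant in the exponent. For any fixed nonconstant completely monotone kernel, such as the Gaussian or $1/\|x-y\|$, any two separated, finely sampled surfaces have this rank with high probability after a small random perturbation of the same smoothness.

We also locate the threshold for fast summation of completely monotone kernels on $n$ points of doubling dimension $k$. Polynomially small error takes $n^{1+o(1)}$ operations if $k\log(2d/k)=o(\log n)$. Under the Strong Exponential Time Hypothesis, it takes nearly quadratic time once $k\log(2d/k)$ is a large multiple of $\log n$.
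\end{abstract}

\section{Introduction}

Take sources $x_1,\dots,x_n\in\R^d$ with charges $q_j$, targets $y_1,\dots,y_m\in\R^d$, and a kernel $\Ker$. The \emph{kernel summation} problem asks for the potentials
\begin{equation}\label{e:sum}
u_i=\sum_{j=1}^nK_{ij}q_j,\qquad K_{ij}=\Ker(y_i,x_j).
\end{equation}
Treecodes and fast multipole methods \cite{GR} replace blocks of $K$ by matrices of low rank, and their cost is governed by these ranks. At tolerance $\eps$, series expansions give a rank that is polylogarithmic in $1/\eps$, but with an exponent that grows with $d$.

March and Biros \cite{MB} proposed a way around this. They sample some of the actual targets and compute an interpolative decomposition (ID) from the sampled rows. They argued that such a scheme should depend only on the \emph{intrinsic} dimension of the data, and they observed this for points near a four-dimensional subspace of $\R^{1000}$. The treecode ASKIT \cite{ASKIT} rests on the same premise. The analysis in \cite{MB} is in terms of the rank and the coherence of the block, so it leaves two questions open. How large is the far-field rank of data of low intrinsic dimension? And which targets must be sampled in order to attain it?

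For algebraic varieties of bounded degree, the premise about the rank is a theorem \cite{AP}. We show that it fails for typical surfaces of any finite smoothness, and we find the law that replaces it. At high precision, the logarithm of the rank is the geometric mean of $\log(1/\eps)$ and, essentially, $(k/s)\log d$. So the ambient dimension does not drop out. Its effect is nevertheless mild: the rank is smaller than every power of $1/\eps$ as long as $d$ is.

\subsection{Contributions}
Throughout, we write
\begin{equation}\label{e:Phi}
L=\log\frac1\eps,\qquad \ell=\log\frac d{\sqrt L},\qquad \Phi=\sqrt{\frac ks\,L\,\ell}.
\end{equation}
Our results on the rank hold for fixed integers $k,s\ge1$ in the regime
\begin{equation}\label{e:regime}
\eps\to0,\qquad \ell\to\infty,\qquad \ell=o(L).
\end{equation}
\begin{itemize}
\item We give a rule for choosing targets that yields an accurate ID for every analytic kernel and every set of points. On $k$-dimensional surfaces with $s$ bounded derivatives, it uses at most $e^{(1+o(1))\Phi}$ targets and skeleton points. For $s=1$, a bound on covering numbers is enough. The rule is not told $k$, $s$, or the surface (Theorem~\ref{t:upper}).

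\item We prove a matching lower bound for every fixed nonconstant completely monotone kernel. It applies to all low-rank approximations, and it holds for a small random perturbation of any pair of separated surfaces. Thus the worst case is also the typical case (Theorem~\ref{t:lower}).

\item For completely monotone kernels and $n$ points of doubling dimension $k$, we evaluate \eqref{e:sum} with $d^{O(1)}\exp(O(k+\sqrt{kL\log d}))\log n$ operations per point (Theorem~\ref{t:sum}). Under the Strong Exponential Time Hypothesis (SETH), the term $\sqrt{kL\log d}$ is optimal up to a constant factor, and $k\log(2d/k)\asymp\log n$ separates almost linear from nearly quadratic time (Theorem~\ref{t:hard}). In these two theorems, $k$ may grow.
\end{itemize}

\subsection{Limitations}
The rank law is asymptotic, and its $o(1)$ term hides factors polynomial in $d$ and $L$. We make no claim about practical tolerances and report no experiments. Our algorithms are analyzed in exact arithmetic. The sample size is optimal for worst-case and typical surfaces; special surfaces, such as flat ones, have much smaller rank. For the full summation problem we determine the exponent only up to a constant, and the lower bound is conditional.

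\subsection{Related work}

\textbf{Rank bounds.} Polynomial expansions give rank $\binom{d+O(L)}{d}$ for smooth radial kernels \cite{WLD}. Random features and projections nearly remove the dependence on $d$, at the price of a factor $\eps^{-2}$ \cite{RR,Bud}. An $\eps$-net of a $k$-dimensional set gives rank $O(\eps^{-k})$. Entropy bounds for Gaussian kernels on sets of small box dimension keep a polylogarithmic factor whose exponent is the ambient dimension \cite{HS}. Already for $d=L^2$, all of these bounds are at least a power of $1/\eps$.

The closest work is that of Altschuler and Parrilo \cite{AP}. They formulate the hypothesis that $d$ can be replaced by an effective dimension, and prove rank $O(L)^k$ on varieties. Polylogarithmic bounds are also known on manifolds whose derivatives of all orders are controlled \cite{ABRN}. Theorem~\ref{t:lower} shows that no finite number of derivatives suffices. A qualitative precedent in fixed dimension is the smooth non-pluripolar curve of Diederich and Forn\ae ss \cite{DF}.

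\textbf{Selection of points.} Uniform and nearest-neighbor sampling are studied in \cite{MB,ASKIT}. Cai, Chow and Xi \cite{CCX} select evenly spread points and bound the error by their fill distance. Beylkin, Monz\'on and Yang \cite{BMY} select far-field skeletons in high dimensions by a Gram matrix reduction. Our rule is pivoted Cholesky factorization of a fixed reference kernel, also known as $P$-greedy selection. Comparing greedy selection with Kolmogorov widths through a determinant is a known technique \cite{DPW,SH}.

\textbf{Fast summation and hardness.} Tree methods adapt to the intrinsic dimension at fixed accuracy \cite{RLMG}. Methods for arbitrary high-dimensional data pay a power of $1/\eps$ \cite{BCIS,CKW}. Algorithms and SETH lower bounds in terms of the ambient dimension appear in \cite{BIS,ACSS,AG}. Our summation algorithm is the multipole method on a well-separated pair decomposition \cite{CK,HM}, run with a very large separation ratio.

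\textbf{Tools.} The upper bound uses Abel--Goncharov interpolation \cite{Davis} and the Boolean sum of two projections \cite{Gordon}. Letting the order grow with the size of a cluster is an idea from variable-order panel clustering \cite{Sauter}. The lower bound uses a variant of Mahler's inequality \cite{Mahler}.

\subsection{Organization}
Section~\ref{s:overview} fixes the setting and describes the sampling rule. Section~\ref{s:theory} states the results and sketches the arguments. Complete proofs are in the appendix (section~\ref{s:appendix}).

\section{Overview of far-field compression}\label{s:overview}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\max}$ for the largest modulus of an entry. The \emph{$\eps$-rank} $r_\eps(K)$ is the least rank of a matrix $\tilde K$ with $\|K-\tilde K\|_{\max}\le\eps$. Such a matrix gives every potential with error at most $\eps\|q\|_1$. The approximation is an ID if it reproduces a subset of the columns of $K$, called the \emph{skeleton}, and expresses the other columns as combinations of these.

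\subsection{Points and kernels}

We fix a constant $\Lambda\ge2$ and assume that the sources and targets lie in a ball of radius $\Lambda$.

\begin{definition}\textbf{Intrinsic dimension and smoothness.}
A \emph{patch} is the image of $\R^k$ under a polynomial map of degree less than $s$. A set has \emph{type $(k,s)$} if, for every $\delta\in(0,1]$, it lies within distance $\delta$ of a union of at most $\Lambda\delta^{-k/s}$ patches. A \emph{$C^s$ surface} is a map $F:[0,1]^k\to\R^d$ whose partial derivatives of orders $0,\dots,s$ have Euclidean norm at most $\Lambda$.
\end{definition}

Taylor's theorem on cubes of side about $\delta^{1/s}$ shows that the image of a $C^s$ surface has type $(k,s)$, with a larger constant that does not depend on $d$. For $s=1$ a patch is a point, so the definition is a bound on covering numbers. It then includes all bounded sets of \emph{doubling dimension} $k$, meaning that every ball is covered by $2^k$ balls of half the radius.

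\begin{definition}\textbf{Analytic kernels.}
Let $\varrho\in(0,1]$. A kernel is \emph{$\varrho$-analytic} if it is holomorphic, with modulus at most one, on the polydiscs of radius $\varrho$ in $\mathbb C^{2d}$ centered at the pairs $(y_i,x_j)$.
\end{definition}

\begin{definition}\textbf{Completely monotone kernels.}
A kernel is \emph{completely monotone} if $\Ker(y,x)=f(|y-x|^2)$, where $f(v)=\int_{[0,\infty)} e^{-\theta v}\,d\mu(\theta)<\infty$ for $v>0$ and $\mu$ is a nonnegative measure.
\end{definition}

The Gaussian, Mat\'ern, inverse multiquadric, and inverse power kernels are completely monotone. For all of them, $|f(v)|\le f(\operatorname{Re}v)$. Hence, when sources and targets are at distance at least one, such a kernel is $\varrho$-analytic with $\varrho=1/(8\sqrt d)$, after division by the constant $f(1/2)$. Up to a factor of two, the Laplace kernel $|y-x|^{2-d}$ is then $\varrho$-analytic with $\varrho=1/(4d^{3/2})$. The same holds for the Gaussian of bandwidth $h\le1$, without any separation, with $\varrho=h/(2\sqrt d)$.

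\subsection{Our approach}

We choose targets and sources with one subroutine, which sees only the points and the radius $\varrho$.

\medskip\noindent\textbf{Select$(Z,\tau)$.}
\begin{enumerate}
\item Greedily choose centers in $Z$ that are more than $\varrho/2$ apart, until every point is within $\varrho/2$ of one. Assign each point to such a center.
\item In the cluster with center $c$, put $u=(z-c)/\varrho$. Run Cholesky factorization with diagonal pivoting on the matrix with entries $\prod_{\nu=1}^d(1-u_\nu u'_\nu)^{-1}$. Stop when all residual diagonal entries are at most $\tau^2$.
\item Return the set of pivots and the interpolation matrix. For a cluster with matrix $G$ and pivots $S_0$, its block is $G(:,S_0)G(S_0,S_0)^{-1}$. Its entries between different clusters are zero.
\end{enumerate}

\noindent\textbf{Compress$(X,Y,\eps)$}, for sources $X$ and targets $Y$.
\begin{enumerate}
\item Let $(T,U)=\textrm{Select}(Y,\sqrt\eps)$ and $(S,V)=\textrm{Select}\big(X,\sqrt\eps/(1+2|T|)\big)$.
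\item Evaluate the sampled rows $K'=K(T,:)$, and form $H'=K'-K'(:,S)V^\top$.
\item Compute an exact ID $H'=H'(:,S')W^\top$, with $|S'|=\operatorname{rank}H'$ and $\|W\|_{\max}\le2$.
\item Return the skeleton $S\cup S'$ and the coefficients of
\begin{equation}\label{e:id}
\tilde K=K(:,S)V^\top+\big(K(:,S')-K(:,S)V(S',:)^\top\big)W^\top .
\end{equation}
\end{enumerate}

Step 3 is the computation of a $2$-approximate barycentric spanner, and takes $n|T|^{O(1)}$ operations \cite{AK}. Apart from the choice of $T$, the difference from \cite{MB} is the subtraction in step 2. Because of it, each side has to be resolved only to accuracy about $\sqrt\eps$.

\section{Theoretical results}\label{s:theory}

\textbf{A problem case.}
Let $e_{i,b}$, for $i\le P$ and $b\le B$, be an orthonormal basis of $\R^{PB}$. Consider the $B^P$ points $\sum_i(2B)^{-i}e_{i,a_i}$, where $a\in\{1,\dots,B\}^P$. They lie on a curve of bounded length. Their matrix for the kernel $e^{-|x-y|^2}$ is a Kronecker product, and its $i$th factor has smallest eigenvalue at least $(2B)^{-2i}$. So all $B^P$ eigenvalues are at least $(2B)^{-P(P+1)}$. The logarithm of the rank is $P\log B$, while the logarithm of the precision is only about $P^2\log B$. A curve can use new directions at each scale, and the kernel detects products of these directions.

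\subsection{The rank of the far field}

In the regime \eqref{e:regime} we have
\begin{equation}\label{e:scales}
\sqrt L+\log(dL)=o(\Phi),\qquad \Phi=o(L).
\end{equation}
So $e^\Phi$ exceeds every power of $dL$ and is smaller than every power of $1/\eps$.

\begin{theorem}\label{t:upper}
For any sources and targets, any $\varrho$-analytic kernel, and any $\eps\in(0,1)$, the matrix \eqref{e:id} is an ID of rank at most $|S|+|T|$ with $\|K-\tilde K\|_{\max}\le\eps$. Its skeleton and coefficients are computed with $n|T|$ kernel evaluations and $(m+n)(d+|S|+|T|)^{O(1)}$ operations.

Suppose also that the sources and the targets have type $(k,s)$, and that $\varrho\ge(dL)^{-A}$, with $k,s,\Lambda,A$ fixed. Then in the regime \eqref{e:regime}, uniformly over the points,
\[
|S|+|T|\le e^{(1+o(1))\Phi}.
\]
\end{theorem}

We sketch the argument for $s=1$ and large $d$. Covering the sources by $\delta^{-k}$ balls and expanding to order $L/\log(1/\delta)$ in each gives rank about $e^{2\Phi}$ for the best $\delta$. This elementary bound has the right form but the wrong exponent. We gain one factor $\sqrt2$ by taking each order of derivative on its own net: values on the finest net, gradients on a net with $d$ times fewer points, and so on. We gain another because the errors on the two sides multiply.

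We next define a small random perturbation of a surface. Fix $\sigma\in(0,1/2]$ and a smooth function $\psi:\R^k\to[0,1]$ that is supported in $(0,1)^k$ and equals one on $[1/4,3/4]^k$. For a dyadic cube $Q\subset[0,1]^k$ of \emph{level} $j$, that is, of side $2^{-j}$, let $\psi_Q$ be $\psi$ rescaled to $Q$. Given $F_0$, set
\begin{equation}\label{e:random}
F=F_0+\frac{\sigma}{\sqrt d}\sum_{j\ge1}j^{-2}2^{-sj}\sum_{Q\text{ of level }j}\xi_Q\,\psi_Q .
\end{equation}
The coordinates of the vectors $\xi_Q\in[-1,1]^d$ are cosines of independent uniform angles. For every outcome, all derivatives of $F-F_0$ up to order $s$ are $O(\sigma)$, uniformly in $d$.

\begin{theorem}\label{t:lower}
Fix $k,s,\Lambda,\sigma$ and a nonconstant completely monotone kernel. Let $F_0$ and $G_0$ be any $C^s$ surfaces in $\R^d$ whose images are at distance at least two. Let $F$ and $G$ be independent perturbations of them as in \eqref{e:random}. Take the sources $F(t)$ and the targets $G(t)$, where $t$ ranges over the vertices of a uniform dyadic grid on $[0,1]^k$ with at least $e^\Phi$ cells. Then in the regime \eqref{e:regime}, with probability $1-o(1)$,
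\[
r_\eps(K)=e^{(1+o(1))\Phi}.
\]
\end{theorem}

The proof plants the problem case at small scales on both surfaces, with a switch for each scale. An alternating sum over the switches is close to a multiple of the identity, so some setting gives a large rank. A minor of $K$ is nearly a polynomial in the $\xi_Q$, and we show that its typical size is comparable to its maximum on a logarithmic scale.

\begin{corollary}\label{c:law}
Fix $k,s,\Lambda$ and a nonconstant completely monotone kernel. Let $R(\eps,d)$ be the largest $\eps$-rank of a block whose sources and targets lie on two $C^s$ surfaces at distance at least one. Then $\log R\sim\Phi$ in the regime \eqref{e:regime}. As $\eps\to0$, we have $R=\eps^{-o(1)}$ if and only if $d=\eps^{-o(1)}$.
\end{corollary}

\begin{proof}
The first claim follows from the two theorems, with $F_0=-G_0$ a constant unit vector and $\sigma$ small. For the second, note that $R$ is nondecreasing in $d$. If $\log d=o(L)$, apply the first claim in dimension $\max(d,\lceil L\rceil)$. Conversely, suppose $\log d\ge cL$ and $\log R=o(L)$ along a sequence. Choose $d'\in[L,d]$ with $\log d'=o(L)$ and $\log R=o(\sqrt{L\log d'})$. The first claim in dimension $d'$ gives a contradiction.
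\end{proof}

\subsection{The cost of kernel summation}

We now consider the whole sum \eqref{e:sum} for a completely monotone kernel. There are $n$ sources and $n$ targets, all distinct, and their union has doubling dimension at most $k\ge1$. We assume no separation and no bound on the diameter, and we take $d\ge2$. We say that $\tilde u$ has \emph{accuracy $\eps$} if
\begin{equation}\label{e:acc}
|\tilde u_i-u_i|\le\eps\sum_jf\big(|y_i-x_j|^2/2\big)\,|q_j|\qquad\text{for all }i.
\end{equation}
For a bounded kernel, the right side is at most $\eps f(0)\|q\|_1$. For a fixed inverse power, it is $O(\eps)\sum_jK_{ij}|q_j|$.

\begin{theorem}\label{t:sum}
For every integer $p\ge1$, accuracy $\eps$ can be attained with an expected number
\[
n\log n\cdot(dp)^{O(1)}\,e^{O(k+kL/p)}\binom{d+2+p}{p}
\]
of arithmetic operations and evaluations of $f$. In particular:
\begin{enumerate}
\item[(a)] $n\log n\cdot d^{O(1)}\exp(O(k+\sqrt{kL\log d}))$ operations suffice.
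\item[(b)] If $k\le d$, $k\log(2d/k)=o(\log n)$, and $\eps=n^{-O(1)}$, then $n^{1+o(1)}$ operations suffice.
\end{enumerate}
\end{theorem}

In the lower bound, $k$ and $d$ are easily computable functions of $n$, coordinates have $O(L)$ bits, and SETH is assumed for randomized algorithms.

\begin{theorem}\label{t:hard}
Assume SETH, and fix a nonconstant completely monotone kernel. For every $\delta>0$ there is a constant $C$ such that accuracy $\eps$ cannot be attained in time $O(n^{2-\delta})$ in either of the following cases:
\begin{enumerate}
\item[(a)] $k\ge C$ is fixed, $\log^2n\le d\le n^{1/k}$, and $kL\log d=C\log^2n$;
\item[(b)] $k\le d\le\sqrt n$, $k\log(2d/k)\ge C\log n$, and $\eps=n^{-C}$.
\end{enumerate}
\end{theorem}

In case (a), the cost per point is $\exp(\Omega(\sqrt{kL\log d}))$. Parts (b) of the two theorems show that the dimension that decides the cost of summation at polynomial precision is $k\log(2d/k)$.

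\section{Conclusion}
For data of finite smoothness, the far-field rank at high precision depends on both the intrinsic and the ambient dimension, through the quantity $\Phi$. Sampling the actual targets attains this rank, up to lower-order terms in the exponent, without using any expansion of the kernel. Two questions remain. One is the exact exponent of the rank when $d$ is a fixed power of $1/\eps$. The other is the best constant in the exponent for the full summation problem.

\section{Appendix}\label{s:appendix}
The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters.

\subsection{Proof of Theorem~\ref{t:upper}}

We use the following form of Abel--Goncharov interpolation. Here $\|D^Pg\|$ is the norm of the derivative as a multilinear map on Euclidean space.

\begin{lemma}\label{l:gon}
Let $g$ be a smooth map from a convex set $\Omega\subset\R^d$ to a Hilbert space. Let $u,c_0,\dots,c_{P-1}\in\Omega$ satisfy $|u-c_p|\le\delta_p$, where $\delta_0\le\dots\le\delta_{P-1}$. Then the distance from $g(u)$ to the span of $\{\partial^\alpha g(c_p):|\alpha|=p,\ 0\le p<P\}$ is at most $\sup_\Omega\|D^Pg\|\prod_{p<P}(2\delta_p)$.
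\end{lemma}

\begin{proof}
Let $\vartheta_p$ be independent and uniform on $[0,1]$. Put $u_0=u$, $w_p=u_p-c_p$, and $u_{p+1}=c_p+\vartheta_pw_p$. By the fundamental theorem of calculus,
\[
D^pg(u_p)[w_0,\dots,w_{p-1}]=D^pg(c_p)[w_0,\dots,w_{p-1}]+\E_{\vartheta_p}D^{p+1}g(u_{p+1})[w_0,\dots,w_p].
\]
Applying this for $p=0,\dots,P-1$ writes $g(u)$ as an element of the span plus the remainder $\E\,D^Pg(u_P)[w_0,\dots,w_{P-1}]$. Each $u_p$ lies in the convex hull of $u,c_0,\dots,c_{p-1}$, so $|w_p|\le2\delta_p$.
\end{proof}

\textbf{Accuracy.}
Let $\varphi(u)=(u^\alpha)_\alpha\in\ell^2$, where $\alpha$ runs over all multi-indices. Then $\langle\varphi(u),\varphi(u')\rangle=\prod_\nu(1-u_\nu u'_\nu)^{-1}$. So Select performs greedy Gram--Schmidt orthogonalization on the vectors $\varphi(u)$ of each cluster. Row $j$ of $V$ holds the coefficients of the projection of $\varphi(u_j)$ on the pivots of its cluster. Call the residual $r_j$, and let $r_i'$ be the corresponding residual for target $i$. The stopping rule gives $\|r_i'\|\,\|r_j\|\le\eps/(1+2|T|)$.

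Take a cluster of targets and a cluster of sources, with scaled coordinates $u'$ and $u$. The power series about their centers gives $\Ker=\varphi(u')^\top\mathsf A\,\varphi(u)$. By Parseval's identity on the polydisc, $\|\mathsf A\|_F\le1$. Put
\[
H=K-K(:,S)V^\top,\qquad \Delta=H-UH(T,:).
\]
Then $\Delta_{ij}=r_i'^\top\mathsf A\,r_j$, so $\|\Delta\|_{\max}\le\eps/(1+2|T|)$. Since $H(T,:)=H'=H'(:,S')W^\top$,
\[
K-\tilde K=H-H(:,S')W^\top=\Delta-\Delta(:,S')W^\top .
\]
The entries of this matrix are at most $(1+2|T|)\|\Delta\|_{\max}\le\eps$.

If $j\in S$, column $j$ of $H$ and row $j$ of $W$ vanish. If $j\in S'$, row $j$ of $W$ is a coordinate vector. So $\tilde K$ reproduces the skeleton columns. Every cluster contains a pivot, and pivoted Cholesky reads only the diagonal and the pivot columns. This gives the operation count.

\textbf{The number of clusters.}
From now on, the points have type $(k,s)$. They are within $\varrho/8$ of at most $\Lambda(8/\varrho)^{k/s}$ patches. Each patch lies in an affine subspace of dimension at most $s^k$. The centers near one patch project to $\varrho/4$-separated points in a bounded part of that subspace. By a volume bound, there are $(C/\varrho)^{O(1)}=e^{o(\Phi)}$ clusters in all.

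\textbf{A subspace close to a cluster.}
Fix $\eta\in(0,1)$ and a cluster, so that $|u|\le1/2$. Put
\[
P=\Big\lceil(1+\eta)\sqrt{\tfrac{kL}{s\ell}}\,\Big\rceil,\qquad
\delta_p=\tfrac14e^{-(s/k)\ell(P-p)},\qquad J=\lceil3L\rceil .
\]
Then $P=o(\sqrt L)$, so $P\le d$ and $P\log P=o(L)$. Let $g$ be $\varphi$ with the monomials of degree above $J$ removed. Since $\sum_{|\alpha|=j}|u^\alpha|^2\le|u|^{2j}$, we have $\|\varphi(u)-g(u)\|\le2^{-J}\le e^{-2L}$ on the cluster. We also have $\|g\|\le3$ on the complex ball of radius $7/8$. Cauchy's estimate for $g(u+\sum_iz_iv_i)$, with unit vectors $v_i$ and $|z_i|=1/(8P)$, gives $\|D^Pg\|\le3(8P)^P$ on the ball of radius $3/4$.

For each $p<P$, there are at most
\[
\Lambda(\varrho\delta_p)^{-k/s}=e^{\ell(P-p)+o(\Phi)}
\]
patches such that, in the scaled coordinates, every $u$ is within $\delta_p$ of a point $c_p$ on one of them. Let $\mathcal V$ be the span of all vectors $\partial^\alpha g(c)$, where $p<P$, $|\alpha|=p$, and $c$ lies on one of the patches chosen for $p$. By Lemma~\ref{l:gon}, every $\varphi(u)$ in the cluster is within
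\[
\chi=e^{-2L}+3(8P)^Pe^{-(s/k)\ell P^2/2}\le e^{-(1+\eta)^2L/2+o(L)}
\]
of $\mathcal V$.

On one patch, $\partial^\alpha g$ is a polynomial of degree at most $sJ$ in $k$ parameters. Its values therefore span at most $(sJ+1)^k=e^{o(\Phi)}$ dimensions. The number of multi-indices of order $p$ is at most
\[
\frac{(2d)^p}{p!}=e^{p\ell}\,\frac{(2\sqrt L)^p}{p!}\le e^{p\ell+2\sqrt L}.
\]
We multiply these counts, sum over $p$, and use \eqref{e:scales}. This gives
\[
N:=\dim\mathcal V\le e^{P\ell+o(\Phi)}=e^{(1+\eta+o(1))\Phi}.
\]

\textbf{The number of pivots.}
Let $\tau=e^{-L/2-o(L)}$, and suppose that Select takes $M=\lceil(1+1/\eta)N\rceil$ pivots in the cluster. Their vectors span a parallelepiped of volume greater than $\tau^M$. The matrix formed by these vectors has all singular values at most $2\sqrt M$, and all but $N$ of them are at most $\chi\sqrt M$. Hence
\[
\tau<2\sqrt M\,\chi^{1-N/M}\le2\sqrt M\,\chi^{1/(1+\eta)}\le e^{-(1+\eta)L/2+o(L)},
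\]
which is false for small $\eps$. So the total number of pivots is at most $e^{(1+\eta+o(1))\Phi}$.

This applies to $T$. It follows that $|T|=e^{o(L)}$, so it also applies to $S$. Since $\eta$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{t:lower}}

Mahler's inequality \cite{Mahler} compares the maximum of a polynomial with its geometric mean. Its loss is exponential in the sum of the degrees in the separate variables, which is too much when $d$ is large. We use the following variant.

\begin{lemma}\label{l:mahler}
Let $\mathcal Q$ be a nonzero polynomial of total degree at most $D$. Suppose its degrees in the separate variables sum to at most $\kappa D$, where $\kappa\ge1$. If the coordinates of $\xi$ are cosines of independent uniform angles, then for every $x$ with coordinates in $[-1,1]$,
\[
\E\log|\mathcal Q(\xi)|\ge\log|\mathcal Q(x)|-D(2+\log\kappa).
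\]
\end{lemma}

\begin{proof}
Let $\mathcal J(z)=(z+1/z)/2$, applied coordinatewise. Let $z$ have independent coordinates, uniform on the unit circle. Put $m(\rho)=\E\log|\mathcal Q(\mathcal J(\rho z))|$, so that $m(1)=\E\log|\mathcal Q(\xi)|$.

For fixed $z$, the function $w\mapsto w^D\mathcal Q(\mathcal J(wz))$ is a polynomial of degree at most $2D$. By Jensen's formula, the mean of its logarithmic modulus on $|w|=\kappa$ exceeds the mean on $|w|=1$ by at most $2D\log\kappa$. Averaging over $z$ gives $m(\kappa)\le m(1)+D\log\kappa$.

Now consider one variable. Any complex number has the form $\mathcal J(\omega)$ with $|\omega|\ge1$. Put $\rho=\max(\kappa,|\omega|)$. We have $\mathcal J(w)-\mathcal J(\omega)=\frac12(w-\omega)(1-\frac1{w\omega})$, so the mean of $\log|\mathcal J(w)-\mathcal J(\omega)|$ on $|w|=\kappa$ equals $\log(\rho/2)$. For $x\in[-1,1]$,
\[
|x-\mathcal J(\omega)|\le1+\mathcal J(\rho)=\tfrac\rho2(1+1/\rho)^2\le\tfrac\rho2e^{2/\kappa}.
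\]
Summing over the roots, the mean of $\log|q(\mathcal J(w))|$ is at least $\log|q(x)|-2\deg(q)/\kappa$ for every univariate polynomial $q$. Applying this to one variable of $\mathcal Q$ at a time gives $m(\kappa)\ge\log|\mathcal Q(x)|-2D$.
\end{proof}

We also use a bound on determinants, which follows by multiplying singular values. If $Z$ is an $N\times N$ matrix with entries $O(1)$, and $r_{\eps'}(Z)\le\vartheta N$ for some $\eps'\le1$, then
\begin{equation}\label{e:det}
\tfrac1N\log|\det Z|\le-(1-\vartheta)\log(1/\eps')+\log N+O(1).
\end{equation}

For every outcome, the perturbed surfaces have bounded derivatives up to order $s$ and are at distance at least $1.4$. So the upper bound on $r_\eps(K)$ follows from Theorem~\ref{t:upper}. We prove the lower bound.

\textbf{Parameters.}
Fix $\eta\in(0,1/2)$ and put $\beta=(1-\eta)^2$. Let $P=\lfloor(1-\eta)\sqrt{kL/(s\ell)}\rfloor$, which tends to infinity. Let $h$ be the largest integer for which $B=2^{k(h-1)}$ satisfies $PB\le d-1$. Put
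\[
N=B^P,\qquad j_0=\big\lceil\sqrt{\Phi\log(dL)}\,\big\rceil,\qquad j_i=j_0+ih,\qquad
\gamma_i=\frac{\sigma\,2^{-sj_i}}{j_i^2\sqrt d},\qquad \Gamma=\prod_{i=1}^P\gamma_i .
\]
Since $\log(d/P)\sim\ell$, we have $\log B\sim kh\log2\sim\ell$ and $\log N\sim(1-\eta)\Phi$. By \eqref{e:scales}, $\log(dL)\ll j_0\ll\Phi$. Also $P=o(\Phi)$ and $P\Phi=O(L)$. Therefore
\begin{equation}\label{e:Gamma}
\log\Gamma^{-2}=sh(\log2)P(P+1)+O(Pj_0)=\beta L+o(L).
\end{equation}
We condition on the vectors $\xi_Q$ of levels at most $j_0$, for both surfaces. All estimates below are uniform in their values. We call the remaining variables \emph{fine}. Let $F_c$ and $G_c$ be the surfaces obtained by setting the fine variables to zero.

\textbf{The planted configurations.}
Let $Q_\emptyset=[0,2^{-j_0}]^k$. Given a cube $Q_{a_1\dots a_{i-1}}$ of level $j_{i-1}$, the concentric cube of half its side is tiled by $B$ dyadic cubes of level $j_i$. Call them $Q_{a_1\dots a_i}$, for $1\le a_i\le B$. For $a\in\{1,\dots,B\}^P$, let $t_a$ be the center of $Q_a$. These $N$ points are vertices of the grid, because $k(j_P+1)\log2\le\Phi$ for small $\eps$. Passing to a submatrix does not increase the $\eps$-rank, so we keep only these sources and targets. At level $j_i$, the bump of $Q_{a_1\dots a_i}$ equals one at $t_a$, and all other bumps vanish there.

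Let $z_0=G_c(0)-F_c(0)$. Choose orthonormal vectors $e_{i,b}$, for $i\le P$ and $b\le B$, that are orthogonal to $z_0$. For $I,I'\subset\{1,\dots,P\}$, define a value of the fine variables as follows. Set $\xi_{Q_{a_1\dots a_i}}=e_{i,a_i}$ on the target surface if $i\in I$, and on the source surface if $i\in I'$. Set all other fine variables to zero. The resulting kernel matrix is
\[
K^{I,I'}_{ab}=f\Big(\Big|G_c(t_a)-F_c(t_b)+\sum_{i\in I}\gamma_ie_{i,a_i}-\sum_{i\in I'}\gamma_ie_{i,b_i}\Big|^2\Big).
\]
The maps $F_c$ and $G_c$ have bounded Lipschitz constants. So every vector inside the norm is within $\zeta=C2^{-j_0}$ of $z_0$. Note that $1/\zeta$ exceeds every fixed power of $dL$.

\textbf{One configuration has large rank.}
Let $M=\sum_{I,I'}(-1)^{|I|+|I'|}K^{I,I'}$. This is a product of $2P$ finite differences, and we write each as the integral of a derivative. Since the directions for different $i$ are orthogonal,
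\begin{equation}\label{e:M}
M_{ab}=\Gamma^2\int\E_w\Big[e^{-\theta|w|^2}\prod_{i=1}^P\big(2\theta\,\mathbf 1_{a_i=b_i}-4\theta^2\langle e_{i,a_i},w\rangle\langle e_{i,b_i},w\rangle\big)\Big]\,d\mu(\theta).
\end{equation}
Here $\E_w$ is an average, depending on $a$ and $b$, over vectors with $|w-z_0|\le\zeta$. Such vectors satisfy $|\langle e_{i,b},w\rangle|\le\zeta$ and $|w|\ge1$.

We split the integral at $\Theta=\zeta^{-1/2}$. For $\theta\le\Theta$, the $i$th factor is within $2\theta\zeta$ of $2\theta\,\mathbf 1_{a_i=b_i}$, and $e^{-\theta|w|^2}=(1+O(\zeta^{1/2}))e^{-\theta|z_0|^2}$. So the integrand, as a matrix, equals
\[
(2\theta)^Pe^{-\theta|z_0|^2}(\mathrm{Id}+E_\theta),
\]
where the absolute row and column sums of $E_\theta$ are at most $O(\zeta^{1/2})+2((1+B\zeta)^P-1)=o(1)$. Hence $\|E_\theta\|_2=o(1)$. Since $f$ is not constant, $\mu$ gives positive mass to a compact subinterval of $(0,\infty)$. Thus the scalar factor has integral at least $c^P$ over $\theta\le\Theta$.

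The range $\theta>\Theta$ contributes to each entry of $M/\Gamma^2$ at most
\[
\int_{\theta>\Theta}(6\theta^2)^Pe^{-\theta}\,d\mu(\theta)\le f(1/2)\,(6\Theta^2)^Pe^{-\Theta/2}\le e^{-L}.
\]
Since $N$ and $c^{-P}$ are $e^{o(L)}$, this is negligible. We conclude that $\sigma_{\min}(M)\ge\Gamma^2c^P/2$.

Put $N'=\lceil N/4^P\rceil$ and $\eps_1=\Gamma^2c^P/(4^{P+1}N)$. By \eqref{e:Gamma},
\[
\log N'\sim(1-\eta)\Phi,\qquad \eps_1=e^{-\beta L+o(L)} .
\]
Suppose that each of the $4^P$ matrices $K^{I,I'}$ had $\eps_1$-rank less than $N/4^P$. Then $M$ would be within $4^PN\eps_1<\sigma_{\min}(M)$ of a singular matrix in the spectral norm. This is impossible, so $r_{\eps_1}(K^{I,I'})\ge N'$ for some $I,I'$.

\textbf{A polynomial minor.}
Let $j_*=\lceil4L\rceil$ and $J=\lceil4L/j_0\rceil$. The levels above $j_*$ move each point by $O(2^{-j_*})$, and we discard them. The other fine levels displace $y_a-x_b$ by a vector of length $O(2^{-j_0})$ that is linear in the fine variables. Define $\hat K_{ab}$ as the Taylor polynomial of degree $J$ of the kernel in this displacement. Along complex lines, the kernel is holomorphic and bounded for displacements up to a constant length. So for all values of the fine variables,
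\[
\|K-\hat K\|_{\max}\le C2^{-j_*}+C(C2^{-j_0})^{J+1}\le\eps^2 .
\]
At the configuration found above, $r_{\eps_1/2}(\hat K)\ge N'$. Gaussian elimination with complete pivoting therefore finds $N'$ pivots larger than $\eps_1/2$ in modulus. Let $\mathcal Q$ be the minor of $\hat K$ on their rows and columns, viewed as a polynomial in the fine variables. At that configuration, $|\mathcal Q|\ge(\eps_1/2)^{N'}$.

The total degree of $\mathcal Q$ is at most $D=JN'$. Its degree in one variable is at most $J$ times the number of its points that depend on that variable. Each of its $2N'$ points depends on at most $dj_*$ variables. So Lemma~\ref{l:mahler} applies with $\kappa=2dj_*$. Since $j_0\gg\log(dL)$, we have $J\log\kappa=o(L)$. Thus
\begin{equation}\label{e:mean}
\tfrac1{N'}\E\log|\mathcal Q|\ge-\beta L-o(L).
\end{equation}

\textbf{From the mean to high probability.}
Fix $\beta'\in(0,\beta)$. By Theorem~\ref{t:upper} at tolerance $\eps^{\beta'}$, every outcome satisfies
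\[
r_{2\eps^{\beta'}}(\hat K)\le r_{\eps^{\beta'}}(K)\le e^{(\sqrt{\beta'}+o(1))\Phi}=o(N').
\]
Since $\beta'$ is arbitrary, \eqref{e:det} gives $\frac1{N'}\log|\mathcal Q|\le-\beta L+o(L)$ for every outcome. By \eqref{e:mean}, the slack in this inequality has expectation $o(L)$. Markov's inequality now shows that, with probability $1-o(1)$,
\[
\tfrac1{N'}\log|\mathcal Q|\ge-(\beta+\eta/4)L .
\]
If $r_\eps(K)\le\eta N'$, then $r_{2\eps}(\hat K)\le\eta N'$, and \eqref{e:det} bounds the left side by $-(1-\eta)L+o(L)$. The two bounds are incompatible, because $1-\eta-\beta\ge\eta/2$. So with probability $1-o(1)$,
\[
r_\eps(K)>\eta N'=e^{(1-\eta-o(1))\Phi}.
\]
Letting $\eta$ tend to zero slowly completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:sum}}

We use the following result of Har-Peled and Mendel \cite{HM}. Take $O(n)$ points of doubling dimension at most $k$, and $\delta\in(0,1/2]$. With an expected $2^{O(k)}n\log n+n\delta^{-O(k)}$ operations and distance evaluations, one can build a tree of clusters with $O(n)$ nodes, and a list of $n\delta^{-O(k)}$ pairs of clusters. Every pair of distinct points is separated by exactly one listed pair. In each listed pair, both diameters are at most $\delta$ times the distance between the two clusters.

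Take $\delta=\eps^{1/p}/40$. For a listed pair, let $v_0$ be one of the squared distances between its two clusters. All the others, denoted $v$, lie in the interval $[(1-5\delta)v_0,(1+5\delta)v_0]$. On a disc of radius $v_0/4$ centered in this interval, $|f|\le f(5v_0/8)\le f(v/2)$. Let $g$ interpolate $f$ at $p+1$ points of the interval. The remainder formula and Cauchy's estimate give
\[
|f(v)-g(v)|\le f(v/2)\Big(\frac{10\,\delta v_0}{v_0/4}\Big)^{p+1}\le\eps f(v/2).
\]
So replacing $f$ by $g$ on every listed pair gives \eqref{e:acc}.

Put $\hat y=(y,|y|^2,1)$ and $\hat x=(-2x,1,|x|^2)$, so that $|y-x|^2=\langle\hat y,\hat x\rangle$. Then $g(|y-x|^2)=\sum_{|\alpha|\le p}g_\alpha\hat y^\alpha\hat x^\alpha$, a sum of $\binom{d+2+p}p$ terms. An upward pass computes the moments $\sum_jq_j\hat x_j^\alpha$ of every cluster. For each listed pair, in both orders, we multiply the moments of one cluster by the $g_\alpha$ and add them to the local coefficients of the other. A downward pass accumulates these coefficients and evaluates them at the targets. This gives the stated count.

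For (a), take $p=\lceil\sqrt{kL/\log d}\,\rceil$ and bound the binomial coefficient by $(d+3)^p$. For (b), take $p=\lceil\omega k\rceil$, where $\omega\to\infty$ so slowly that $\omega k\log(2d/k)=o(\log n)$. Then $k$, $kL/p$, and $\log(dp)$ are $o(\log n)$. So is the logarithm of the binomial coefficient, which is $O(p\log(2d/k))$. \qed

\subsection{Proof of Theorem~\ref{t:hard}}

We may assume $\delta\le1/4$. The Orthogonal Vectors problem asks whether two lists of $n$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one from each list. Under SETH, there is a constant $c_0\ge1$ for which this cannot be decided in time $O(n^{2-\delta/2})$ when $D=\lfloor c_0\log_2n\rfloor$ \cite{Wil}. We give a reduction with integer parameters $k_1,p,g\ge1$ that satisfy $D\le pg=O(\log n)$. Put $B=2^g$.

\textbf{A low-dimensional base.}
The greedy construction of Gilbert gives $2^{k_1}$ unit vectors in $\R^{6k_1}$ with mutual distances at least one. They are scaled sign vectors that differ in at least a quarter of their coordinates, and they are found in time $2^{O(k_1)}$. Let $h=\lceil(\log_2n)/k_1\rceil$. Form $n$ different sums $t_j=\sum_{i=1}^h4^{-i}v_{j,i}$, with each $v_{j,i}$ among these vectors. They have norm at most $1/3$ and mutual distances at least $\delta_0=4^{-h}/3$. Put $\lambda=\delta_0^2/B$.

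\textbf{The points.}
Split the $D$ bits into $p$ groups of $g$ bits, padding with zeros. Give each group a block of $B$ coordinates, indexed by bit patterns. For each $I\subset\{1,\dots,p\}$, we build an instance in dimension $6k_1+pB+2$.

The $j$th source has base coordinates $\sqrt p\,t_j$. In block $i$, it equals $\sqrt\lambda$ at the pattern that the $j$th vector of the first list has in group $i$, and zero elsewhere. Its last two coordinates are zero.

The $j$th target also has base coordinates $\sqrt p\,t_j$. In a block $i\in I$, it equals $-\sqrt\lambda$ at every pattern orthogonal to group $i$ of the $j$th vector of the second list. All its other block coordinates are zero. Its next coordinate brings the squared norm of the blocks and that coordinate up to $\lambda pB$. Its last coordinate is one.

Leaving out the base and the last coordinate, each point has norm at most $\sqrt p\,\delta_0$. This is at most the separation of the base points. So the projection to $\R^{6k_1}$ distorts distances by at most $\sqrt5$ on the sources, and likewise on the targets. Hence the doubling dimension is at most $C_0k_1$, for an absolute constant $C_0$.

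\textbf{Detecting an orthogonal pair.}
For a source and a target, let $z_i=1$ if their vectors are orthogonal in group $i$, and let $z_i=0$ otherwise. Their squared distance is $v_0+2\lambda\sum_{i\in I}z_i$, where $v_0\in[1,4p]$ does not depend on $I$. We have
\[
\sum_I(-1)^{|I|}f\Big(v_0+2\lambda\sum_{i\in I}z_i\Big)=\int e^{-\theta v_0}\prod_{i=1}^p\big(1-e^{-2\theta\lambda z_i}\big)\,d\mu(\theta).
\]
This is zero unless the two vectors are orthogonal, and then it is at least $(c\lambda)^p$.

Take all charges equal to one, and form the alternating sum over $I$ of $\sum_i\tilde u_i$. By \eqref{e:acc}, its error is at most $2^pn^2f(1/2)\eps$. Since $\log(1/\lambda)=O(g+(\log n)/k_1)$, the sum decides the problem provided that
\begin{equation}\label{e:needed}
L\ge C_1(1+p/k_1)\log n .
\end{equation}
Rounding the coordinates to $O(L)$ bits changes only the constants. Repeating each call $O(\log n)$ times controls the failure probability. Suppose that $2^p\le n^{\delta/4}$, that $k_1$ is at most a small multiple of $\log n$, and that $6k_1+pB+2\le d\le\sqrt n$. Then a summation algorithm with time $O(n^{2-\delta})$ decides Orthogonal Vectors in time $O(n^{2-\delta/2})$, a contradiction. It remains to choose the parameters.

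\textbf{Case (a).}
Take $k_1=\lfloor k/C_0\rfloor$, $g=\lfloor\frac13\log_2d\rfloor$, and $p=\lceil D/g\rceil$. Then $p=O(\log n/\log d)=o(\log n)$. Also $6k_1+pB+2\le d$ for large $n$, because $d\ge\log^2n$. Since $k\log d\le\log n$, the right side of \eqref{e:needed} is $O(\log^2n/(k\log d))$. This is at most $L$ when $C$ is large.

\textbf{Case (b).}
Take $k_1=p=\lfloor c_1\min(k,\log n)\rfloor$ and $g=\lceil D/p\rceil$. Here $c_1\le\min(1/20,1/C_0,\delta/4)$ is a small constant. The hypotheses force $k\ge C$, so $p\ge\frac{c_1}2\min(k,\log n)$ when $C$ and $n$ are large. Condition \eqref{e:needed} holds for $C\ge2C_1$.

The dimension of the instance is at most $10p\,2^{D/p}$. If $k\le\log n$ and $C\ge2c_0/c_1$, this is at most $\frac k2n^{C/k}\le d$. If $k>\log n$, it is $O(\log n)$, with a constant independent of $C$. In that case $d\ge k\log(2d/k)\ge C\log n$, so the instance again fits when $C$ is large. \qed

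\end{document}
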